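# Sharp Thresholds for Policy Improvement with Replay Buffers of Any Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization with experience replay usually ignores that old states were drawn by old policies. Existing guarantees for general policy classes treat the resulting bias as an error, so they shorten the step as the buffer grows. We show that this is unnecessary near a nondegenerate local maximum, provided that older data never weigh more than newer data. One number $\Lambda$ decides how large the on-policy fraction $\alpha$ has to be. If $(1-\alpha)\Lambda<4/3$, the method converges, with a step size and a basin of attraction that do not depend on the buffer. If $(1-\alpha)\Lambda<1$, a moving average of the performance also improves monotonically. Both constants are optimal, and the second threshold is exact in each individual problem. For the usual actor-critic gradient, $\Lambda\le1$ whenever the policy maximizes its own surrogate, however large the bias is. Pure replay then converges, and any positive $\alpha$ gives monotonic improvement of the average. In contrast, a fixed lag can diverge for every $\alpha<1$.

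## 1 Introduction

A reinforcement learning agent should get better as it learns, and it should not waste the data it has collected. The first aim is served by *monotonic policy improvement* (Kakade and Langford, 2002; Pirotta et al., 2013; Schulman et al., 2015). The second is served by *experience replay* (Lin, 1992).

Iwaki and Asada (2017) combined the two. Their version of trust region policy optimization (TRPO) gives weight $\alpha$ to fresh data and weight $1-\alpha$ to a replay buffer. It corrects the replayed actions but not the replayed states. Their performance bound has a penalty proportional to $(1-\alpha)\|\pi'-\pi\|\,\|\pi'-\beta\|$, where $\beta$ is the behavior policy. They left open how $\alpha$ should be chosen.

This penalty is of first order in the step, as is the gain. The bound therefore certifies an update only if the replayed policies are close to the current one, relative to the size of the gradient. Later analyses share this restriction (Queeney et al., 2021; Arnal et al., 2026; Montenegro et al., 2026). Yet Iwaki and Asada observed steady improvement on one task with $\alpha=0$ and a hundred past policies in the buffer.

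The goal of this paper is to determine which values of $\alpha$ are safe for *all* buffer lengths at once. Near a nondegenerate local maximum we obtain one threshold for convergence and one for monotonic improvement (Theorem 6). Neither involves the divergence between policies or the age of the data. For the standard actor-critic gradient both thresholds are zero at every such maximum where on-policy TRPO can stop (Corollary 7). The guarantee is local, and monotonicity refers to a moving average. Section 4 shows that neither qualification can be removed.

## 2 Preliminaries

We consider a finite discounted Markov decision process (MDP) $(\mathcal S,\mathcal A,\mathcal P,\mathcal R,\rho_0,\gamma)$. The policy $\pi_\theta$ is twice continuously differentiable in $\theta$, which ranges over an open subset of $\mathbb R^d$. The class need not contain an optimal policy. We write $\eta(\theta)$ for the expected discounted reward, $\rho^\theta$ for the unnormalized discounted state distribution, and $Q^\theta,A^\theta$ for the action value and advantage functions. Put

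$$\bar A^\theta_{\theta'}(s)=\sum_a\pi_{\theta'}(a|s)A^\theta(s,a),\qquad L_\theta(\theta')={\rho^\theta}^{\top}\bar A^\theta_{\theta'} .$$

The function $L_\theta$ is the surrogate maximized by TRPO.

A *replay gradient* is a $C^1$ map $G(\theta,\phi)$ with $G(\theta,\theta)=\nabla\eta(\theta)$. It is the expected update at $\theta$ computed from data collected by $\pi_\phi$. The two standard choices use current and stored advantages:

$$G^{\rm cur}(\theta,\phi)=\sum_{s,a}\rho^\phi(s)\nabla\pi_\theta(a|s)A^\theta(s,a),\qquad G^{\rm sto}(\theta,\phi)=\sum_{s,a}\rho^\phi(s)\nabla\pi_\theta(a|s)A^\phi(s,a).$$

The first is that of Degris et al. (2012) and of the objective of Iwaki and Asada.

A *buffer* of length $N$ is a probability vector $b_0,\dots,b_{N-1}$ on the ages of the data, extended by zeros. It is a *recency buffer* if $b_0\ge b_1\ge\cdots$. The first-in first-out (FIFO) buffer $b_j=1/N$ is an example. For $\alpha\in[0,1]$ let $w_j=\alpha\mathbf 1\{j=0\}+(1-\alpha)b_j$. We study the update

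$$\theta_{t+1}=\theta_t+\lambda M(\theta_t)^{-1}(g_t+e_t),\qquad g_t=\sum_jw_jG(\theta_t,\theta_{t-j}).\tag{1}$$

Here $\lambda>0$ is a constant step size, $e_t$ is an estimation error, and $M$ is a $C^1$ positive definite metric. With $G^{\rm cur}$, a FIFO buffer and the Fisher metric, (1) is the natural gradient form of the method of Iwaki and Asada. A run is *plain* if $e_t\equiv0$ and $\theta_t=\theta_0$ for all $t\le0$, so that the initial policy fills the initial buffer.

Fix a point $\theta^*$ with $\nabla\eta(\theta^*)=0$ and $K:=-\nabla^2\eta(\theta^*)\succ0$. Let $M_*=M(\theta^*)$, and let $B$ be the Jacobian of $\phi\mapsto G(\theta^*,\phi)$ at $\theta^*$. Differentiating $G(\theta,\theta)=\nabla\eta(\theta)$ gives

$$G(\theta^*+x,\theta^*+x')=-Kx-B(x-x')+o(|x|+|x'|).\tag{2}$$

We define the *replay coefficient*

$$\Lambda=\max_{v\ne0}\frac{-2v^\top Bv}{v^\top Kv}.$$

Constants may depend on the MDP, the policy class, $G$, $M$, $\theta^*$ and $\alpha$. Unless stated otherwise, **they do not depend on the buffer or on $\lambda$**. The letters $c$ and $C$ denote such positive constants and may change from line to line.

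## 3 Improvement Guarantee for Buffers of Any Length

We prepare the main theorem with five lemmas. The first is the performance difference identity, and the second uses it to compute $\Lambda$.

**Lemma 1** (Kakade and Langford, 2002, Lemma 6.1). *For all $\theta,\theta'$ we have $\eta(\theta')-\eta(\theta)={\rho^{\theta'}}^\top\bar A^\theta_{\theta'}$.*

**Lemma 2.** *Let $H=\nabla^2L_{\theta^*}(\theta^*)$ and $\ell=\max_{v\neq0}v^\top Hv/v^\top Kv$. Then $\Lambda=1+\ell$ for $G^{\rm cur}$, and $\Lambda=2(1+\ell)$ for $G^{\rm sto}$.*

*Proof.* By Lemma 1,

$$\eta(\theta^*+u)-\eta(\theta^*)=L_{\theta^*}(\theta^*+u)+(\rho^{\theta^*+u}-\rho^{\theta^*})^\top\bar A^{\theta^*}_{\theta^*+u}.$$

Both factors of the last term vanish at $u=0$. Expanding each to first order shows that this term is $u^\top Bu+o(|u|^2)$, where $B$ belongs to $G^{\rm cur}$. Hence $-K=H+B+B^\top$, which gives the first claim.

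For the second, $G^{\rm sto}(\theta,\theta^*)=\nabla L_{\theta^*}(\theta)$. Comparing with (2) gives $B=-K-H$. ∎

The next lemma compares a policy with the average of the policies that produced its data.

**Lemma 3.** *Suppose that $(1-\alpha)\Lambda<1$. There is a ball around $\theta^*$ with the following property. If $\theta$ is a point of the ball, and $\phi$ is a random point of the ball that equals $\theta$ with probability at least $\alpha$, then*

$$\eta(\theta)-\mathbb E\eta(\phi)\ \ge\ (\mathbb EG(\theta,\phi))^\top(\theta-\mathbb E\phi)+c\,\mathbb E|\theta-\phi|^2 .$$

*Proof.* Let $u=\phi-\theta$ and $m=\mathbb Eu$. Uniformly as the ball shrinks,

$$\eta(\phi)-\eta(\theta)=\nabla\eta(\theta)^\top u-\tfrac12u^\top Ku+o(1)|u|^2,\qquad G(\theta,\phi)=\nabla\eta(\theta)+Bu+o(1)|u|.$$

Therefore

$$\eta(\theta)-\mathbb E\eta(\phi)+(\mathbb EG(\theta,\phi))^\top m=\tfrac12\mathbb Eu^\top Ku+m^\top Bm+o(1)\,\mathbb E|u|^2.$$

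We have $m^\top Bm\ge-\frac\Lambda2m^\top Km$. Since $u\neq0$ with probability at most $1-\alpha$, the Cauchy–Schwarz inequality gives $m^\top Km\le(1-\alpha)\mathbb Eu^\top Ku$. The claim follows. ∎

For convergence we work with the linearization of (1). Define an operator on sequences, and its symbol, by

$$(\Phi x)_t=\lambda^{-1}M_*(x_{t+1}-x_t)+Kx_t+(1-\alpha)B\Big(x_t-\sum_jb_jx_{t-j}\Big),$$

$$\Phi(z)=\lambda^{-1}(z-1)M_*+K+(1-\alpha)y(z)B,\qquad y(z)=1-\sum_jb_jz^{-j}.$$

Let $u^{(n)}$ denote the FIFO buffer of length $n$. Every finitely supported nonincreasing sequence $b$ has the representation

$$b=\sum_{n\ge1}p_nu^{(n)},\qquad p_n=n(b_{n-1}-b_n)\ge0,\qquad\sum_np_n=\sum_jb_j.\tag{3}$$

The constant $4/3$ enters through the following lemma.

**Lemma 4.** *Suppose that $(1-\alpha)\Lambda<4/3$. There are constants $\lambda_0\in(0,1]$ and $\Gamma$ such that $\|\Phi(z)^{-1}\|\le\Gamma$ for all $|z|\ge1$, all $\lambda\le\lambda_0$, and all finitely supported nonincreasing $b$ with $\sum_jb_j\le1$.*

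*Proof.* We first show that, for $|z|\ge1$,

$$|y|^2\le\tfrac32\operatorname{Re}y,\qquad 2\operatorname{Re}[(z-1)\bar y]\ge-|z-1|^2.\tag{4}$$

The first inequality says that $y$ lies in a disc, and this disc contains $1$. By (3), convexity and the maximum principle, it suffices to treat $b=u^{(n)}$ and $z=e^{2i\varphi}$. Then $1-y=e^{-i(n-1)\varphi}F(\varphi)$, where

$$F(\varphi)=\frac1n\sum_{j<n}\cos((n-1-2j)\varphi)=\frac{\sin n\varphi}{n\sin\varphi}.$$

The Cauchy–Schwarz inequality gives $2F(\varphi)^2\le1+F(2\varphi)$. Expanding $\cos(n\varphi-\varphi)$, we obtain

$$1+\operatorname{Re}(1-y)=(1+F(2\varphi))\cos^2\varphi+(1+nF(\varphi)^2)\sin^2\varphi\ \ge\ 2F(\varphi)^2=2|1-y|^2 .$$

This rearranges to the first inequality.

For the second, monotonicity of $b$ gives

$$\sum_jb_j|z-z^{-j}|^2\ \ge\ \sum_jb_{j+1}|z-z^{-j}|^2=|z|^2\sum_jb_j|1-z^{-j}|^2\ \ge\ \sum_jb_j|1-z^{-j}|^2 .$$

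Expand the left side using $z-z^{-j}=(z-1)+(1-z^{-j})$. Then add $1-\sum_jb_j$ times the inequality

$$|z-1|^2+2\operatorname{Re}(z-1)\ge0,\tag{5}$$

which restates $|z|\geq 1$. This proves (4).

Now let $v\in\mathbb C^d$ be a unit vector, $\chi=v^*\Phi(z)v$ and $\xi=|z-1|/\lambda$. By (4) and the definition of $\Lambda$,

$$\operatorname{Re}(\chi\bar y)\ \ge\ \Big(\frac23-\frac{(1-\alpha)\Lambda}2\Big)(v^*Kv)\,|y|^2-C\lambda\xi^2 .$$

Since $|y|\le3/2$, this gives the middle one of the three bounds

$$|\chi|\ge c\xi-C,\qquad|\chi|\ge c|y|^2-C\lambda\xi^2,\qquad|\chi|\ge c-C|y|-C\lambda\xi^2 .$$

The first is the triangle inequality. The third follows by taking the real part of $\chi$ and using (5).

Suppose that $|\chi|\le1$. The three bounds give, in turn, $\xi\le C$, then $|y|\le C\sqrt{|\chi|+\lambda}$, and then $|\chi|+\lambda\ge c$. For small $\lambda_0$, it follows that $|\Phi(z)v|\ge|\chi|$ is bounded below by a constant. ∎

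Lemma 4 controls sums of squares. Nonlinear terms require a bound on every single iterate, and a direct conversion would lose a factor that grows with $N$. We avoid this loss by treating the time scales of the buffer one after another, starting from the longest.

**Lemma 5.** *Suppose that $(1-\alpha)\Lambda<4/3$ and $\lambda\le\lambda_0$. For every recency buffer and every bounded sequence $(x_t)_{t\le T}$,*

$$\sup_{t\le T}|x_t|\le C\sup_{t<T}|(\Phi x)_t| .$$

*Proof.* Let $h=\sup_{t<T}|(\Phi x)_t|$ and $n_0=\lceil1/\lambda\rceil$. With $p_n$ as in (3), put

$$Y_n=\sup_{t\le T}\Big(\frac1n\sum_{j<n}|x_{t-j}|^2\Big)^{1/2},\qquad h_n=h+\sum_{k>n}p_kY_k .$$

Fix $n\ge n_0$, and let $\Phi_n$ be the operator for the truncated sequence $\sum_{k\le n}p_ku^{(k)}$. Then $|(\Phi_nx)_t|\le Ch_n$ for $t<T$.

Let $\nu=e^{-\delta/n}$. For $\nu\le|z|\le1$,

$$\|\Phi_n(z)-\Phi_n(z/|z|)\|\le\delta\|M_*\|+(e^\delta-1)\|B\| .$$

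Choose the constant $\delta>0$ so that this is at most $1/(2\Gamma)$. By Lemma 4, $\|\Phi_n(z)^{-1}\|\le2\Gamma$ on $|z|\ge\nu$. This rational function vanishes at infinity, so it equals $\sum_{j\ge1}\Psi_jz^{-j}$ with $\sum_j\nu^{-j}\|\Psi_j\|<\infty$. Since $x$ is bounded, $x_t=\sum_{j\ge1}\Psi_j(\Phi_nx)_{t-j}$. Parseval's identity on the circle $|z|=\nu$ gives, for $t\le T$,

$$\sum_{j\ge0}\nu^{2j}|x_{t-j}|^2\le4\Gamma^2\sum_{j\ge1}\nu^{2j}|(\Phi_nx)_{t-j}|^2\le Cnh_n^2 .$$

As $\nu^{2j}\ge e^{-2\delta}$ for $j<n$, we conclude that $Y_n\le Ch_n$.

It follows that $h_{n-1}=h_n+p_nY_n\le(1+Cp_n)h_n$ for all $n\ge n_0$. Also $h_n=h$ for $n\ge N$, and $\sum_np_n=1$. Therefore $h_{n_0}\le e^Ch$, and so $Y_{n_0}\le Ch$.

Finally let $X=\sup_{t\le T}|x_t|$. By the definition of $\Phi$, there is a constant $C_1\ge1$ with $|x_{t+1}-x_t|\le C_1\lambda(X+h)$. Take $k=\lceil1/(2C_1\lambda)\rceil\le n_0$. Then

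$$X\le Y_k+(k-1)C_1\lambda(X+h)\le\sqrt{n_0/k}\;Y_{n_0}+\tfrac12(X+h).$$

Since $n_0/k\le4C_1$, this gives $X\le Ch$. ∎

The main theorem combines Lemmas 3 and 5.

**Theorem 6** (Thresholds for the mixture coefficient).

**(a) Convergence.** *Suppose that $(1-\alpha)\Lambda<4/3$. There are constants $\lambda_0,r,c,C>0$ such that the following holds for every $\lambda\le\lambda_0$ and every recency buffer, of any length $N$. Let $r_0,\epsilon\le r$. If $|\theta_t-\theta^*|\le r_0$ for $-N<t\le0$, and $|e_t|\le\epsilon+c|g_t|$ for $t\geq0$, then*

$$|\theta_t-\theta^*|\le C\Big(r_0\exp\Big(-\frac{ct}{N+1/\lambda}\Big)+\epsilon\Big)\qquad(t\ge0).$$

**(b) Monotonic improvement.** *Suppose that $(1-\alpha)\Lambda<1$. There are constants $\lambda_0,r,\mu>0$ such that the following holds for every $\lambda\le\lambda_0$, every recency buffer, and every plain run with $|\theta_0-\theta^*|\le r$. Let $q=1-\mu\lambda\in(0,1)$, and let $J_t=(1-q)\sum_{k\ge0}q^k\eta(\theta_{t-k})$ be the smoothed learning curve. Then*

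$$J_{t+1}\ge\sum_jw_jJ_{t-j}\qquad\text{for all }t.\tag{6}$$

*Consequently, the moving average of $J_t,J_{t-1},\dots$ with weights proportional to $W_j=\sum_{k\ge j}w_k$ is nondecreasing in $t$. Moreover $J_t\ge\eta(\theta_0)$ for all $t$, and*

$$\frac1T\sum_{t=1}^T\eta(\theta_t)\ge\eta(\theta_0)\qquad\text{for all }T\ge1.\tag{7}$$

**(c) Necessity.** *Suppose that $(1-\alpha)\Lambda>1$, and fix any $\lambda>0$. For every sufficiently large $T$, there are points $\theta_0$ arbitrarily close to $\theta^*$ whose plain runs violate (7) at time $T$, for all sufficiently long FIFO buffers.*

*Proof of (a).* Let $x_t=\theta_t-\theta^*$ and $X_t=\max_{0\le j<N}|x_{t-j}|$. Let $\delta\in(0,1]$ be chosen below, and take $c=\delta$. The constants $C$ in this proof do not depend on $\delta$. By (1), (2) and continuity of $M$, there is $R=R(\delta)>0$ such that

$$|(\Phi x)_t|\le C(\delta X_t+\epsilon)\qquad\text{whenever }t\ge0\text{ and }X_t\le R.\tag{8}$$

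Put $a_t=\exp(\delta t/(N+1/\lambda))$. Define $\tilde x_t=a_tx_t$ for $t\ge0$, and $\tilde x_t=x_0$ for $t<0$. Suppose inductively that $|x_t|\le R$ for $-N<t<T$, and let $Y=\sup_{t\le T}|\tilde x_t|$.

For $t<0$ we have $(\Phi\tilde x)_t=Kx_0$. For $0\le t<T$,

$$(\Phi\tilde x)_t=a_t(\Phi x)_t+\frac{a_{t+1}-a_t}\lambda M_*x_{t+1}+(1-\alpha)B\sum_jb_j(a_tx_{t-j}-\tilde x_{t-j}).$$

The weights $a_t$ grow by a factor of at most $e^{\delta\lambda}$ in one step, and at most $e^\delta$ in $N$ steps. This bounds the three terms.

- Since $a_tX_t\le e^\delta(Y+r_0)$, the first is at most $C(\delta Y+r_0+a_T\epsilon)$ by (8).
- The second is at most $C\delta Y$.
- In the third, the difference is at most $(e^\delta-1)Y$ for $j\le t$, and at most $(e^\delta+1)r_0$ for $t<j<N$.

Lemma 5 now gives $Y\le C(\delta Y+r_0+a_T\epsilon)$. Fix $\delta$ so that $C\delta\le1/2$. Then $|x_T|\le Y/a_T\le C(r_0/a_T+\epsilon)$. For small $r$ this is at most $R$, which closes the induction.

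*Proof of (b).* By (a), the run stays within $Cr$ of $\theta^*$. Write

$$\eta_t=\eta(\theta_t),\qquad\Delta_t=\theta_{t+1}-\theta_t,\qquad\|v\|_t^2=v^\top M(\theta_t)v .$$

Let $\bar\eta_t=\sum_jw_j\eta_{t-j}$ and $\bar\theta_t=\sum_jw_j\theta_{t-j}$. We measure how far the data are off-policy by

$$D_t=\tfrac12\sum_jw_j\|\theta_t-\theta_{t-j}\|_t^2 .$$

For small $r$, Lemma 3 gives a constant $\mu>0$ with

$$\eta_t-\bar\eta_t\ge g_t^\top(\theta_t-\bar\theta_t)+3\mu D_t.\tag{9}$$

This $\mu$ remains valid when $r$ and $\lambda_0$ are decreased.

Next, $M(\theta_t)\Delta_t=\lambda g_t$ and $|g_t-\nabla\eta(\theta_t)|\le C\sqrt{D_t}$. Taylor's theorem and Young's inequality give, for small $\lambda_0$,

$$\eta_{t+1}-\eta_t\ge\frac{\|\Delta_t\|_t^2}\lambda-C\sqrt{D_t}\,|\Delta_t|-C|\Delta_t|^2\ge\frac{\|\Delta_t\|_t^2}{2\lambda}-\mu D_t.\tag{10}$$

Since $|\Delta_t|\le C\lambda r$, we have $M(\theta_t)\succeq qM(\theta_{t+1})$ for small $r$. Using $w_{j+1}\le w_j$, we get

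$$qD_{t+1}\le\tfrac12\sum_jw_{j+1}\|\theta_{t+1}-\theta_{t-j}\|_t^2\le D_t+\lambda g_t^\top(\theta_t-\bar\theta_t)+\tfrac12\|\Delta_t\|_t^2.\tag{11}$$

Add (9) and (10), insert (11), and use $1-2\mu\lambda\le q^2$. The result is

$$\eta_{t+1}-\bar\eta_t\ge\frac q\lambda(D_{t+1}-qD_t).$$

This also holds for $t<0$, where both sides vanish. Multiply the inequality at time $t-k$ by $(1-q)q^k$ and sum over $k\ge0$. The right side telescopes:

$$J_{t+1}-\sum_jw_jJ_{t-j}\ge\mu qD_{t+1}\ge0 .$$

This proves (6). The left side equals $\sum_jW_j(J_{t+1-j}-J_{t-j})$, so the moving average is nondecreasing. Induction on (6) gives $J_t\ge\eta_0$. Finally $(1-q)\eta_t=J_t-qJ_{t-1}$, so

$$\sum_{t=1}^T(\eta_t-\eta_0)=\sum_{t=1}^{T-1}(J_t-\eta_0)+\frac{J_T-\eta_0}{1-q}\ge0 .$$

*Proof of (c).* Fix $T$ and let $N\to\infty$. The first $T$ iterates tend to those obtained with

$$g_t=\alpha\nabla\eta(\theta_t)+(1-\alpha)G(\theta_t,\theta_0).$$

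It suffices to violate (7) strictly for this limit. Put $Z=K+(1-\alpha)B$ and $\theta_0=\theta^*+\varepsilon x$. By (2), $\theta_t=\theta_0+\varepsilon u_t+o(\varepsilon)$ as $\varepsilon\to0$, where

$$u_0=0,\qquad u_{t+1}=u_t-\lambda M_*^{-1}(Kx+Zu_t).\tag{12}$$

Also $\eta(\theta_0)-\eta(\theta_t)=\varepsilon^2f(u_t)+o(\varepsilon^2)$, with $f(u)=x^\top Ku+\frac12u^\top Ku$. We therefore need one vector $x$ for which $\sum_{t\le T}f(u_t)\to\infty$.

If $Zv=0$ for some $v\ne0$, take $x=-K^{-1}M_*v$. Then $u_t=t\lambda v$, and $f(u_t)\to\infty$.

Otherwise $Z$ is invertible. Let $v$ attain $\Lambda$ and take $x=-K^{-1}Zv$. Then

$$f(v)=-\tfrac12v^\top Kv-(1-\alpha)v^\top Bv>0.\tag{13}$$

The solution of (12) is $u_t=v-v_t$ with $v_t=(I-\lambda M_*^{-1}Z)^tv$. It satisfies $\sum_{t=1}^Tv_t=\lambda^{-1}Z^{-1}M_*(v_1-v_{T+1})$. Expand $f$ around $v$, and keep only the last of the nonnegative quadratic terms:

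$$\sum_{t=1}^Tf(u_t)\ge Tf(v)-C'(1+|v_T|)+\tfrac12v_T^\top Kv_T\ge Tf(v)-C''.$$

Here $C'$ and $C''$ may depend on $\lambda$ but not on $T$. ∎

On-policy TRPO can stop at $\theta^*$ only if $\theta^*$ maximizes $L_{\theta^*}$ over the trust region. This forces $H\preceq0$, and Lemma 2 then yields values of $\alpha$ that are valid in every MDP.

**Corollary 7.** *Suppose that $H\preceq0$. Theorem 6 applies for the following values of $\alpha$.*

| Replay gradient | Convergence (a) | Monotonic improvement (b) |
|---|---|---|
| Current advantages | every $\alpha\ge0$ | every $\alpha>0$ |
| Stored advantages | $\alpha>1/3$ | $\alpha>1/2$ |

*If $H\prec0$, the endpoints are allowed as well.*

**Remark 8.** Theorem 6 does not rest on the bias being small. Near $\theta^*$ the bias is approximately $B(\bar\theta_t-\theta_t)$, and it can exceed the gradient by any factor in any neighborhood. But the antisymmetric part of $B$ does not enter $\Lambda$, and Lemma 1 ties the symmetric part to the curvatures $K$ and $H$. The size of $B$ affects the constants, not the thresholds. When $\Lambda>1$, the critical on-policy fraction for monotonic improvement is exactly $1-1/\Lambda$.

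## 4 Application and Examples

We first apply the theorem to sampled data. We then test each of its hypotheses on a small MDP that can be solved exactly.

### 4.1 Replay with finitely many samples

In round $i$, draw $n$ samples with $\pi_{\theta_i}$, independently given the past. Fill the initial buffer in the same way from fixed initial policies. Suppose that each sample yields a random function of $\theta$ with conditional mean $G(\theta,\theta_i)$, and that these functions are uniformly bounded and Lipschitz for $\theta,\theta_i$ near $\theta^*$. The algorithm evaluates them at $\theta_t$ and averages them with weights $w_j/n$.

For policies with positive probabilities, one such function is

$$\frac{\nabla\pi_\theta(a|s)}{(1-\gamma)\pi_{\theta_i}(a|s)}\,\hat Q,\qquad s\sim(1-\gamma)\rho^{\theta_i},\quad a\sim\pi_{\theta_i}(\cdot|s).$$

For $G^{\rm cur}$, take $\hat Q=Q^\theta(s,a)$. This presumes an exact critic, and any critic error would add to $\epsilon$. For $G^{\rm sto}$ no critic is needed. Continue the rollout for $k$ steps with probability $(1-\gamma)\gamma^k$, and let $\hat Q$ be the reward at that step divided by $1-\gamma$.

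**Corollary 9.** *In the setting of Theorem 6(a), let $\sigma^2=\sum_jw_j^2/n$ and $\iota=\log(2nNT/\delta)$, where $\delta\in(0,1)$. If $\sigma^2\iota\le c$, then with probability at least $1-\delta$,*

$$\eta(\theta^*)-\eta(\theta_t)\le C\Big(r_0^2\exp\Big(-\frac{ct}{N+1/\lambda}\Big)+\sigma^2\iota\Big)\qquad\text{for all }0\le t\le T.$$

*Proof.* Let $U$ be the ball in which Theorem 6(a) keeps the iterates, with $r$ small enough for the bounds on the samples to hold there. Set the sampling error of round $i$ to zero if $\theta_i\notin U$.

For fixed $t$ and $\theta\in U$, the error of the buffer average is then a sum of martingale differences whose squared bounds add up to $C\sigma^2$. Apply the Azuma–Hoeffding inequality to each coordinate, each $t<T$, and each point of a $\sigma$-net of $U$. Since $\sigma^2\ge1/(nN)$, the Lipschitz property shows that the error is at most $\epsilon=C\sigma\sqrt\iota$ throughout $U$, with probability at least $1-\delta$.

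On this event, Theorem 6(a) shows by induction that $\theta_t\in U$ and $|e_t|\le\epsilon$. The claim follows from $\eta(\theta^*)-\eta(\theta)\le C|\theta-\theta^*|^2$. ∎

With current advantages and $H\preceq0$, we may take $\alpha=0$ and a FIFO buffer. Then $\sigma^2=1/(nN)$, even for $n=1$ and a fixed step size. Up to the logarithm and a constant independent of $N$, the whole uncorrected buffer counts as on-policy data.

### 4.2 A two-step benchmark

Let $\theta=(\theta^{(1)},\theta^{(2)})$ range over the open unit disc. Fix a real $2\times2$ matrix $B$ and a real number $h$. The actions are $a=\pm1$, so the policy at a state is specified by its mean action. There are five equally likely initial states, $s_\circ$ and $(k,l)\in\{1,2\}^2$.

- At $s_\circ$, the mean action is $|\theta|^2$. Action $a$ earns $5ha/2$ and ends the episode.
- At $(k,l)$, the mean action is $\theta^{(l)}$. Action $a$ earns nothing and leads to $(k,l,a)$.
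- At $(k,l,a)$, the mean action is $\theta^{(k)}$. Action $a'$ earns $5aa'B_{kl}/\gamma$ and ends the episode.

An episode ends by entering an absorbing state with zero reward. Direct computation gives

$$\eta(\theta)=\tfrac h2|\theta|^2+\theta^\top B\theta,\qquad G^{\rm cur}(\theta,\phi)=\nabla\eta(\theta)+B(\phi-\theta).$$

We use $G^{\rm cur}$ and $M=I$, so that (1) is exactly linear.

Identify $\mathbb R^2$ with $\mathbb C$. For $\kappa\in\mathbb C$, let $\mathcal M_\kappa$ be the instance in which $B$ is multiplication by $\kappa$ and $h=-1-2\operatorname{Re}\kappa$. It has $\eta(\theta)=-|\theta|^2/2$, $\theta^*=0$ and $\Lambda=-2\operatorname{Re}\kappa$. For $\lambda\le1$, on-policy learning converges monotonically from every starting point.

The following result shows that $4/3$ is optimal and that recency cannot be dropped.

**Proposition 10.** *Fix $\alpha\in[0,1)$ and $\Lambda\in\mathbb R$. Consider either of two cases:*

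1. *the FIFO buffer, with $(1-\alpha)\Lambda>4/3$;*
2. *the fixed lag $b_{N-1}=1$, with $\Lambda$ arbitrary.*

*There are $\tau>0$ and an instance $\mathcal M_\kappa$ with replay coefficient $\Lambda$ such that, for all sufficiently small $\lambda$ and $N=\lceil\tau/\lambda\rceil$, every plain run with $\theta_0\ne0$ leaves the unit disc.*

*Proof.* Suppose that a plain run stays in the disc. Then $\hat u(z)=\sum_{t\ge0}(\theta_t-\theta_0)z^{-t}$ converges for $|z|>1$ and satisfies $\Phi(z)\hat u(z)=-\theta_0z/(z-1)\ne0$. It therefore suffices to find a zero of the scalar function $\Phi$ with $|z|>1$.

As $\lambda\to0$, locally uniformly in $\zeta\in\mathbb C$,

$$\Phi(e^{\zeta/N})\to1+\zeta/\tau+(1-\alpha)\kappa\,y_\infty(\zeta).\tag{14}$$

Here $y_\infty(\zeta)=1-(1-e^{-\zeta})/\zeta$ in case 1, and $y_\infty(\zeta)=1-e^{-\zeta}$ in case 2. On the half-plane $\operatorname{Re}\zeta>0$ we have $|1-y_\infty|<1$. Hence $\psi(\zeta)=(1+\zeta/\tau)/y_\infty(\zeta)$ is continuous there. It tends to $+\infty$ as $\zeta\downarrow0$ along the real axis.

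In case 1, $1/y_\infty(\zeta)=2/\zeta+2/3+O(\zeta)$, so $\operatorname{Re}\psi(i\omega)\to2/3+2/\tau$ as $\omega\to0$. In case 2, $\operatorname{Re}\psi(3\pi i/2)=1/2-3\pi/(4\tau)$. Take $\tau$ large in case 1 and small in case 2. Then $\operatorname{Re}\psi<(1-\alpha)\Lambda/2$ at some point of the imaginary axis, and at nearby points of the half-plane.

By connectedness, $\operatorname{Re}\psi(\zeta_0)=(1-\alpha)\Lambda/2$ for some $\zeta_0$ with $\operatorname{Re}\zeta_0>0$. Put $\kappa=-\psi(\zeta_0)/(1-\alpha)$. This instance has coefficient $\Lambda$, and the limit in (14) vanishes at $\zeta_0$. That limit is not identically zero, so Hurwitz's theorem gives the required zero for all small $\lambda$. ∎

Take $\Lambda<1$ in case 2. On the same MDP and with the same small step size, the lag diverges while every FIFO buffer converges, including buffers whose data are far older. Staleness alone therefore does not decide whether replay is safe.

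**Remark 11.** The benchmark also explains the two qualifications in Theorem 6(b). Fix $\alpha\in(0,1)$. We let $N\to\infty$, so that (12) is exact. Strict inequalities at finitely many times then carry over to long FIFO buffers.

*Smoothing is needed.* Take $\mathcal M_\kappa$ with $\kappa=-1/2+ik$, so that $\Lambda=1$ and $Z=1+(1-\alpha)\kappa$. Then $\theta_t/\theta_0=1-(1-(1-\lambda Z)^t)/Z$. Let $\lambda\to0$ with $\lambda t\to3\pi/(2\operatorname{Im}Z)$. The ratio tends to $1+(1+i)/\operatorname{Im}Z+O(k^{-2})$. For large $k$ its modulus exceeds $1$, so $\eta(\theta_t)<\eta(\theta_0)$.

*Locality is needed.* Take $h=0$ and

$$B=\begin{pmatrix}1/2&k\\-k&-1\end{pmatrix},\qquad k=\frac2{1-\alpha}.$$

Every surrogate is linear, and the origin is a saddle with $K=\operatorname{diag}(-1,2)$. The matrix $Z$ has trace $(1+\alpha)/2$ and determinant $4-(1+\alpha)^2/2$. Both are positive, so $(I-\lambda Z)^t\to0$ for small $\lambda$. Start at $\theta_0=-\varepsilon K^{-1}Zv$ with $v=(1,0)^\top$ and $\varepsilon$ small. By the identity in (13), $\eta(\theta_t)\to\eta(\theta_0)-\alpha\varepsilon^2/2$. Thus (7) fails.

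## 5 Related Works

The mixture objective and the question of choosing $\alpha$ come from Iwaki and Asada (2017). Queeney et al. (2021) and Montenegro et al. (2026) prove improvement bounds for a window of past policies, with current and stored advantages respectively. Their penalties grow with the distance to those policies. Zheng et al. (2026) and Arnal et al. (2026) analyze replay through a trade-off between bias and variance. The convergence theorem of Arnal et al. requires a step size inversely proportional to the number of rounds in the buffer. These results are global, whereas ours is local. Theorem 6 removes the coupling between step size and buffer length and gives sharp thresholds. It does not claim a faster worst-case rate than a step size tuned to $N$.

Without state correction, convergence is known for tabular policies (Laroche and Tachet des Combes, 2021; Zhang et al., 2022). With restricted policies and a fixed behavior policy, the update can reach a poor solution (Imani et al., 2018; Liu et al., 2019). Bagnell et al. (2003) and Ross and Bagnell (2014) use Lemma 1 to compete with a policy whose fixed state distribution is given. Lemma 3 is a local counterpart for mixtures.

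Training on data produced by past iterates also arises in value aggregation (Cheng and Boots, 2018) and performative prediction (Perdomo et al., 2020; Khorsandi et al., 2025). Their convergence conditions bound the size of the distribution shift relative to the curvature. Our thresholds involve only a one-sided bound on the symmetric part of $B$.

Several tools are borrowed. The Hessian decomposition behind Lemma 2 is known (Furmston et al., 2016). The quantity $D_t$ is a discrete relative of the energies for monotone memory kernels of Levin and Nohel (1964) and Dafermos (1970). Representation (3) is the discrete form of Khinchine's, and frequency methods for such kernels are treated by Gripenberg et al. (1990). It is also known that spreading out a delay can stabilize a linear equation (Bernard et al., 2001). To our knowledge, the two thresholds and the nonlinear guarantee that is uniform over all recency buffers are new.

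## 6 Conclusion and Outlook

Near a nondegenerate local maximum, the product $(1-\alpha)\Lambda$ governs learning from a recency buffer. Below $4/3$, the method converges for every buffer length. Below $1$, its averaged performance improves monotonically, and above $1$ this fails in every problem. At maxima where TRPO can stop, the standard actor-critic gradient needs no state correction and no limit on the buffer length.

We have assumed an interior maximum with a nonsingular Hessian. An extension to the manifolds of maxima that occur with overparameterized networks remains open. So does the analysis of a critic that learns from the same buffer on the same time scale. A practical next step is to estimate $\Lambda$ during learning and to set $\alpha$ from it.
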